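\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\test}[1]{\langle #1\rangle}
\newcommand{\proofof}[1]{\bigskip\noindent\underline{Proof of Lemma \ref{#1}}\par\medskip\noindent}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Stable Spare Parts Pooling in Networks:\\ A Characterization by Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which spare parts networks can always be pooled so that no group of partners wants to leave. A network is an integer matrix that records how each operation, such as a repair, a shipment or the issue of a kit, changes each stock level. Partners contribute storage slots with holding and shortage costs, and independent Poisson streams of events at which operations can be executed, in either direction, at separable convex cost. Parts are indivisible and coalitions minimize long-run average costs. We prove that the core is non-empty for all such contributions if and only if the network is a \emph{forest}: all entries are $0$ or $\pm1$, each stock point is affected by at most two operations, and the stock points link the operations without cycles. For forests, we construct a core allocation from a finite Markov chain of internal prices. Every other network admits an empty core with at most six partners, but can be stabilized by a number of sponsored slots that depends on the network alone.
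\end{abstract}

\section{Introduction}

Organizations that operate the same equipment can save money by sharing spare parts. A pool only survives, however, if its costs can be divided so that no group of partners is better off alone, that is, if the \emph{core} of the associated cooperative game is non-empty. For Departments of Defense (DoDs) that share one type of part, \citet{SSJ} showed that this depends on how the pool is run. The core can be empty when demands are served as long as stock lasts, and it is never empty when they are rationed optimally. Real pools contain many types of parts, which are issued in kits, assembled into modules, and moved between depots and bases. The method behind their result, due to \citet{SSJH}, needs a one-dimensional state, and it proves that a stable allocation exists without producing one. \citet{SSJ} leave open what happens with several types of parts, and suggest studying third-party subsidies for pools with an empty core.

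In this paper, we determine how far optimal control guarantees stability. We describe the logistics of a pool by a \emph{network}: an arbitrary integer matrix with a row for each stock point and a column for each operation. Partners bring storage slots and Poisson streams of events. At an event, the pool may execute operations at a separable convex cost. Each coalition solves its own Markov decision process (MDP), whose state has one coordinate per stock point. The model of \citet{SSJ} is a special case on the $1\times1$ matrix $(1)$.

Our main result is that \emph{a network guarantees a non-empty core if and only if it is a forest}. Forests include serial and tree-shaped assembly systems, and pools of any number of part types in which a failure calls for a single part or for one of several disjoint kits. For a fixed forest, we compute a core allocation from the MDP of the grand coalition alone, in polynomial time when slots and costs are listed explicitly. On the other hand, two overlapping kits, or one depot that supplies two bases, already allow an empty core. This converse refers to our whole class of situations, in which an event may involve several operations, operations may be reversed, and empty slots may be costly. Finally, in every network a sponsor can restore stability by providing some extra slots. Their number does not depend on the number of partners, the event rates or the costs.

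The positive half builds on two known ideas. The first is that dynamic programming preserves discrete convexity in suitable networks (\citealp{WS,Zipkin}; see \citealp{Hajek,Murota} for the underlying theory). We verify this by rounding with a common random threshold, as in \citet{BTV}. The second is that dual prices yield core allocations \citep{Owen}. We show that finitely many price states suffice, although the horizon is infinite and parts are indivisible. For the converse it is not enough to show that discrete convexity fails, because pooling independent streams brings savings that may outweigh the failure. We therefore develop a class of finite games that are limits of pooling games, and find one with an empty core inside every network that is not a forest.

Earlier work on spare parts pooling games mostly concerns one type of part and a prescribed kind of policy (e.g., \citealp{Wong,KSH}). For divisible goods, stochastic programming duality gives core allocations in great generality \citep{CZ,XV,TU}. For indivisible goods, there are criteria that tie the core of a given static game to the exactness of a relaxation \citep{DIN,GS,Du}, and \citet{SSS} study total unimodularity of multistage stochastic programs. Closest in spirit are the unimodularity theorems of \citet{DKM} and \citet{BK}, which identify the trades that guarantee a competitive equilibrium in a static market with indivisible goods. Our condition is more restrictive: several of the networks that we prove unstable are totally unimodular. We know of no earlier characterization of this kind for dynamically controlled pools.

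Section~\ref{sec:prel} collects preliminaries and Section~\ref{sec:model} introduces the model. The characterization is proved in Section~\ref{sec:main} and the result on sponsoring in Section~\ref{sec:sponsor}. Section~\ref{sec:concl} concludes. The appendix contains the proofs of the lemmas.

\section{Preliminaries}\label{sec:prel}

\subsection{Markov decision processes}

Consider a discrete time MDP with finitely many states and actions. Its \emph{value function} $V_t(x)$ gives the minimal expected costs over $t$ epochs from state $x$. In this paper, the decision maker also chooses the initial state. Let $g$ be the minimal long-run average expected costs per epoch, over all initial states and all policies, which may be randomized and may depend on the history. The following is standard (see \citealp[Chapters 8 and 9]{Puterman}).

\begin{theorem}\label{thm:mdp}
We have $g=\lim_{t\to\infty}\min_x V_t(x)/t$. Moreover, $g$ is attained by a deterministic stationary policy, and equals the expected costs per epoch under a stationary distribution of that policy.
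\end{theorem}

\subsection{Cooperative games and balancedness}

A \emph{game} $(N,c)$ assigns costs $c(S)$ to each coalition $S$ of a finite player set $N$, with $c(\emptyset)=0$. For $\alpha\in\R^N$, write $\alpha(S)=\sum_{i\in S}\alpha_i$. The vector $\alpha$ is \emph{stable} if $\alpha(S)\le c(S)$ for all $S\subseteq N$. The \emph{core} consists of the stable vectors with $\alpha(N)=c(N)$. A \emph{balanced map} assigns weights $\kappa_S\ge0$ to the non-empty coalitions such that $\sum_{S\ni i}\kappa_S=1$ for all $i\in N$. We use the theorem of \citet{Bondareva} and \citet{Shapley} in the following form.

\begin{theorem}\label{thm:BS}
The maximum of $\alpha(N)$ over all stable vectors equals the minimum of $\sum_S\kappa_Sc(S)$ over all balanced maps.
\end{theorem}

A \emph{double cover} is a list of coalitions that contains each player exactly twice. If the costs of a double cover add up to less than $2c(N)$, then the core is empty.

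\section{Spare parts networks and the associated games}\label{sec:model}

\subsection{Network pooling situations}

Let $P$ be a finite set of \emph{stock points}, each holding one type of part at one location, and let $J$ be a finite set of \emph{operations}. A \emph{network} is an integer matrix $A=(a_{pj})_{p\in P,j\in J}$. Executing operation $j$ adds the column $A_j$ to the vector of stock levels, and executing it in reverse subtracts $A_j$. Receiving a part and issuing it are thus the two directions of one operation. Accordingly, we assume that no two columns are equal or opposite, and that no row or column is zero.

A \emph{pooling situation} on $A$ has a finite set $N$ of players. Each player $i$ contributes a finite set $L_i$ of \emph{slots} and a finite set $E_i$ of \emph{event types}.

A slot $s$ can hold one part at stock point $p(s)$. It costs $h_s^1\ge0$ per time unit when occupied and $h_s^0\ge0$ when empty. The former is a holding cost. The latter is a shortage cost, for instance for a backorder or for a part that is missing from an asset. A slot is \emph{free} if both costs are zero.

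Events of type $e$ occur according to a Poisson process with rate $\lambda_e>0$, independently of the other types. At such an event, the pool selects a vector $u$ from a \emph{menu} $U_e\subseteq\mathbb Z^J$, changes the stock levels by $Au$, and pays
\[
d_e(u)=\sum_{j\in J}d_{ej}(u_j).
\]
The menu is a product of finite integer intervals that contain $0$, and each $d_{ej}$ is non-negative and convex on its interval. We extend $d_e$ to $\conv U_e$ by interpolating each $d_{ej}$ linearly. For example, a failure offers the choice between issuing parts and paying a downtime cost. It may also offer a shipment from another stock point at a transport cost.

\subsection{Network pooling games}

A coalition $S$ has the slots $L_S=\bigcup_{i\in S}L_i$ and the event types $E_S=\bigcup_{i\in S}E_i$. Let $C_p^S$ be its number of slots at $p$, let $Q^S=\prod_p[0,C_p^S]$, and let $Z^S$ be the set of integer points of $Q^S$. Within a stock point, parts are stored as cheaply as possible. The storage cost rate at $x\in Q^S$ is therefore
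\begin{equation}\label{eq:H}
H^S(x)=\min\Big\{\sum_{s\in L_S}\big(h_s^0(1-o_s)+h_s^1o_s\big)\;\Big|\;o\in[0,1]^{L_S},\ \sum_{s:\,p(s)=p}o_s=x_p\text{ for all }p\Big\}.
\end{equation}
This is a sum of convex functions of the separate $x_p$, each linear between consecutive integers.

The coalition chooses an initial state in $Z^S$ and a policy that keeps the state in $Z^S$. We let $c(S)$ be its minimal long-run average costs per time unit, and call $(N,c)$ the \emph{network pooling game}. For the grand coalition, we write $L$, $E$, $Q$, $Z$ and $H$, and we assume $E\ne\emptyset$.

\subsection{MDP formulation}

We uniformize with rate $\gamma=\sum_{e\in E}\lambda_e$ and put $\lambda_e^*=\lambda_e/\gamma$. At each epoch, type $e$ is drawn with probability $\lambda^*_e$. Coalition $S$ pays $H^S(x)/\gamma$ per epoch for storage, and ignores the event if $e\notin E_S$. Then $c(S)$ is $\gamma$ times its minimal average costs per epoch. The value function of the grand coalition satisfies $V_0=0$ and, for $x\in Z$,
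\begin{equation}\label{eq:VI}
\gamma V_{t+1}(x)=H(x)+\sum_{e\in E}\lambda_e\min\{d_e(u)+V_t(x+Au)\mid u\in U_e,\ x+Au\in Z\}.
\end{equation}

\subsection{Forests and two examples}

\begin{definition}
An integer matrix is a \emph{forest} if
(a) all entries belong to $\{-1,0,1\}$,
(b) each row has at most two non-zero entries, and
(c) the graph with a vertex for each column, and an edge $jk$ for each row that is non-zero in two columns $j$ and $k$, has no cycle. Two parallel edges count as a cycle.
\end{definition}

\begin{example}\label{ex:networks}
Take $A=(1)$ and no shortage costs. Give each player a demand type with menu $\{-1,0\}$ and a downtime cost at $0$, and a repair type with menu $\{0,1\}$ and no costs. By Lemma~4 of \citet{SSJ}, the resulting game is their threshold pooling game.

A \emph{kit network} has a unit column for each type of part, and the indicator vector of each \emph{kit}, which is a set of at least two types that are needed together. A failure that calls for a kit causes downtime only once, however many of its parts are missing. A kit network is a forest exactly when its kits are pairwise disjoint.

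In a serial or tree-shaped assembly system, each stock point is filled by one operation and emptied by another, and the network is a forest. A depot that is replenished and ships to two bases is affected by three operations, so that network is not a forest.
\end{example}

With several types of parts, optimal rationing can fail to stabilize a pool even when the only events are repairs of single parts and failures. The next example shows this by imitating the vertex cover game on a triangle (cf.\ \citealp{DIN}).

\begin{example}\label{ex:empty}
Let $N=\{1,2,3\}$, $P=\{1,\dots,6\}$, $P_i=\{1,2,3\}\setminus\{i\}$ and $\varepsilon>0$. For each part in $P_i$, player $i$ has one slot with holding cost $1$ and repairs at rate $1$. For part $i+3$, she has one slot with holding cost $8/\varepsilon$ and repairs at rate $\varepsilon$. For each $p\in P_i$, she has failures at rate $1/\varepsilon$ that call for the kit $\{p,i+3\}$, with downtime cost $2/\varepsilon$. We measure savings relative to stocking nothing, the costs of which are additive over the players.

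In the grand coalition, a part $i+3$ that is accepted while no part of $P_i$ is in stock must wait for a repair of total rate $4$. Its expected holding costs are then at least the $2/\varepsilon$ that it can save. The other parts $i+3$ save at most $2$ per unit of time during which a part of $P_i$ is in stock. So the savings rate is at most
\[
\max_{T\subseteq\{1,2,3\}}\big(2\,|\{i\mid T\cap P_i\neq\emptyset\}|-|T|\big)=4 .
\]
A pair $\{i,j\}$ can hold one unit of the part in $P_i\cap P_j$, accept the next part $i+3$ or $j+3$, serve the matching failure, restock, and repeat. A cycle has mean length $1/(2\varepsilon)+\varepsilon+1/2$ and mean savings $3/(2\varepsilon)-8-\varepsilon$, so the savings rate tends to $3$ as $\varepsilon\downarrow0$. The three pairs form a double cover and $3\cdot3>2\cdot4$. Hence the core is empty for small $\varepsilon$.
\end{example}

\section{Core non-emptiness of network pooling games}\label{sec:main}

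We prove the characterization in three steps. The first describes the value functions of a forest. The second turns them into prices and a core allocation. The third produces an empty core on every other network.

\subsection{Step 1: Value functions of forests}

We first write each stock level as the difference of two counters.

\begin{lemma}\label{lem:B}
By reversing some columns of a forest and appending further columns, one can obtain a matrix $B$, with $m$ columns say, such that each row consists of one $1$, one $-1$ and zeros, and $B\mathbb Z^m=\mathbb Z^P$.
\end{lemma}

Reversing a column only changes notation. So, if $A$ is a forest, we assume that it consists of the first columns of $B$, and we pad menu vectors with zeros, so that $Au=Bu$.

\begin{definition}
Take $z\in Z$ and an ordering $j_1,\dots,j_m$ of the columns of $B$. Those of the points $z+B_{j_1}+\dots+B_{j_k}$, $0\le k\le m$, that lie in $Z$ are the \emph{generators} of a \emph{cell}, which is their convex hull. We let $\cV$ be the set of convex functions $f:Q\to\R$ that are affine on each cell.
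\end{definition}

There are at most $m!\,|Z|$ cells. In terms of the counters, the members of $\cV$ are the extensions of L-convex functions \citep{Murota}. For $f\in\cV$ and $x\in\R^P$, define
\begin{equation}\label{eq:T}
T_ef(x)=\min\{d_e(u)+f(x+Au)\mid u\in\conv U_e,\ x+Au\in Q\},
\end{equation}
where $\min\emptyset=\infty$. This operator treats parts as divisible. In a forest, nothing is gained by that.

\begin{lemma}\label{lem:closure}
Let $A$ be a forest. Then the cells cover $Q$ and $H\in\cV$. If $f\in\cV$, then $f$ and $T_ef$ are polyhedral convex functions, the restriction of $T_ef$ to $Q$ belongs to $\cV$, and for $x\in Z$ the minimum in \eqref{eq:T} is attained by an integer vector.
\end{lemma}

The next lemma summarizes the long run in a single function. It needs no assumption on the chain structure of the MDP.

\begin{lemma}\label{lem:V}
Let $A$ be a forest. Then there is a $V\in\cV$ such that
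\[
c(N)+\gamma V(x)\le H(x)+\sum_{e\in E}\lambda_eT_eV(x)\qquad\text{for all }x\in Q .
\]
\end{lemma}

\subsection{Step 2: Internal prices}

Imagine that the players do not share parts, but trade them with a dealer whose prices move with the events.

\begin{definition}
A \emph{price chain} consists of a finite set $\Sigma$, a price vector $\pi_{\sigma e}\in\R^P$ and a distribution $w_{\sigma e}$ on $\Sigma$ for all $\sigma\in\Sigma$ and $e\in E$, and a distribution $q$ on $\Sigma$ with $q(\tau)=\sum_{\sigma,e}q(\sigma)\lambda_e^*w_{\sigma e}(\tau)$ for all $\tau$. We write
\[
\bar\pi_\sigma=\sum_{e\in E}\lambda_e^*\pi_{\sigma e},\qquad
r_{\sigma e}=\gamma\Big(\sum_{\tau\in\Sigma}w_{\sigma e}(\tau)\bar\pi_\tau-\pi_{\sigma e}\Big).
\]
\end{definition}

When event $e$ occurs in price state $\sigma$, the dealer trades at prices $\pi_{\sigma e}$ and draws a new price state from $w_{\sigma e}$. Until the next event, parts gain value at the expected rates $r_{\sigma e}$. Against such a dealer, each event and each slot can be optimized separately, with costs
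\[
\varphi_e(\pi)=\min_{u\in U_e}\{d_e(u)-\pi\cdot Au\}\qquad\text{and}\qquad\psi_s(r)=\min\{h_s^0,\ h_s^1-r_{p(s)}\}.
\]
We charge each player what she would pay on average in this market:
\begin{equation}\label{eq:alpha}
\alpha_i=\sum_{\sigma\in\Sigma}q(\sigma)\Big[\sum_{e\in E_i}\lambda_e\varphi_e(\pi_{\sigma e})+\sum_{e\in E}\lambda_e^*\sum_{s\in L_i}\psi_s(r_{\sigma e})\Big].
\end{equation}

\begin{lemma}\label{lem:stable}
For every network, pooling situation and price chain, the vector \eqref{eq:alpha} is stable.
\end{lemma}

For a forest, the cells can serve as price states, and the negated slopes of the functions $T_eV$ as prices.

\begin{lemma}\label{lem:eff}
Let $A$ be a forest and let $\Sigma$ be a set of cells that covers $Q$. Then there is a price chain on $\Sigma$ for which $\alpha(N)\ge c(N)$.
\end{lemma}

\begin{example}
In Example~2 of \citet{SSJ}, two DoDs have demand rates $1$ and $5$ and downtime costs $4$ and $1$. Each has repair rate $1$ and one free slot. The costs are $c(\{1\})=2$, $c(\{2\})=25/6$ and $c(N)=57/11$. Lemma~\ref{lem:V} holds with $V(0)-V(1)=21/11$ and $V(1)-V(2)=19/22$. The proof of Lemma~\ref{lem:eff} gives the following prices. In parentheses is the probability that the next price state is $[0,1]$.
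\begin{center}
\begin{tabular}{c|ccc|c}\hline
cell & demand of DoD 1 & demand of DoD 2 & repair & $q$\\ \hline
$[0,1]$ & $4\ \ (1)$ & $21/11\ \ (1)$ & $19/22\ \ (0)$ & $19/42$\\
$[1,2]$ & $21/11\ \ (1)$ & $1\ \ (3/23)$ & $0\ \ (0)$ & $23/42$\\ \hline
\end{tabular}
\end{center}
Formula \eqref{eq:alpha} yields the core allocation $\alpha=(1403/924,\,3385/924)\approx(1.52,\,3.66)$.
\end{example}

\subsection{Step 3: Networks that are not forests}

If events are rare, a pool spends most of its time in one state, which it chooses so as to be ready for them. The following games describe this choice.

\begin{definition}
A \emph{test} $\test{b_0;b_1,\dots,b_k}$ on an integer matrix, with $k\ge0$, lists different columns, each possibly reversed. The first is \emph{mandatory} and the others are \emph{optional}. Its \emph{moves} are the vectors $b_0+\sum_{l\in I}b_l$ with $I\subseteq\{1,\dots,k\}$. A state $x$ \emph{passes} the test \emph{within} a set $K$ if some move takes $x$ into $K$.

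In a \emph{test game} $(N,v)$, each player has finitely many slots, \emph{hard} tests and \emph{soft} tests. Let $K^S$ be the set of states in $Z^S$ that pass all hard tests of $S$ within $Z^S$. Let $n^S(x)$ be the number of soft tests of $S$ that $x$ does not pass within $K^S$. Then
\[
v(S)=\min_{x\in K^S}\{H^S(x)+n^S(x)\}\in[0,\infty].
\]
\end{definition}

A test game looks two events ahead: after a soft test, the pool must still be ready for every hard test. Independent Poisson events can enforce this.

\begin{lemma}\label{lem:limit}
For each test game $(N,v)$ on a network $A$, there are pooling situations on $A$ whose games $(N,c_\varepsilon)$ satisfy $\lim_{\varepsilon\downarrow0}c_\varepsilon(S)=v(S)$ for all $S\subseteq N$.
\end{lemma}

A \emph{signed submatrix} of $A$ arises by deleting, permuting and negating rows and columns.

\begin{lemma}\label{lem:sub}
A test game on a signed submatrix of $A$ is also a test game on $A$.
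\end{lemma}

It therefore suffices to treat a short list of matrices.

\begin{lemma}\label{lem:list}
A network that is not a forest has a signed submatrix of one of the following types:
\begin{enumerate}
\item[(I)] the $1\times1$ matrix $(k)$ with $k\ge2$;
\item[(II)] the matrix of the map $u\mapsto(u_1-u_2,\dots,u_{\ell-1}-u_\ell,\ u_\ell+u_1)$ with $\ell\ge2$;
\item[(III)] the matrix of the map $u\mapsto(u_1-u_2,\dots,u_{\ell-1}-u_\ell,\ u_\ell-u_1)$ with $\ell\ge3$;
\item[(IV)] the matrix with columns $A_1=(1,1,1)$ and $A_2=(1,1,0)$;
\item[(V)] the matrix with columns $A_1=(1,0,1)$, $A_2=(1,0,0)$ and $A_3=(1,1,0)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gadgets}
On each matrix of Lemma~\ref{lem:list} there is a test game with at most six players that has a double cover with total costs less than $2v(N)$.
\end{lemma}

Types (III), (IV) and (V) are totally unimodular. We can now combine the three steps.

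\begin{theorem}\label{thm:main}
For a network $A$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $A$ is a forest.
\item[(ii)] Every network pooling game on $A$ has a non-empty core.
\item[(iii)] Every network pooling game on $A$ with at most six players has a non-empty core.
\end{enumerate}
For a fixed forest, a core allocation of the form \eqref{eq:alpha} can be computed in polynomial time, if the data are rational, the slots are listed one by one, and the functions $d_{ej}$ are given as tables.
\end{theorem}

\begin{proof}
Let $A$ be a forest. The vector of Lemma~\ref{lem:eff} has $\alpha(N)\ge c(N)$ and is stable by Lemma~\ref{lem:stable}, so it belongs to the core. Hence (i) implies (ii), which implies (iii).

Suppose that $A$ is not a forest. By Lemmas~\ref{lem:sub}, \ref{lem:list} and~\ref{lem:gadgets}, there is a test game on $A$ with at most six players and a double cover with total costs less than $2v(N)$. By Lemma~\ref{lem:limit}, this strict inequality also holds for $c_\varepsilon$ when $\varepsilon$ is small. The core of $(N,c_\varepsilon)$ is then empty, so (iii) fails.

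For a fixed forest, the numbers of states, cells and menu vectors are polynomial in the input size. The proofs of Lemmas~\ref{lem:V} and~\ref{lem:eff} obtain $V$, the prices, the distributions $w_{\sigma e}$, and $q$ in four successive rounds. Each round solves polynomially many linear programs of polynomial size.
\end{proof}

For the networks of Example~\ref{ex:networks}, this gives the following.

\begin{corollary}
All network pooling games on a kit network have a non-empty core if and only if the kits are pairwise disjoint. All network pooling games on serial and tree-shaped assembly systems have a non-empty core. For threshold pooling games with rational data, a core allocation can be computed in time polynomial in the input size and the total storage capacity.
\end{corollary}

\section{Stabilizing other networks}\label{sec:sponsor}

Suppose that a sponsor, such as an alliance, pays for some extra slots that only the grand coalition may use. Let $k_p=\sum_j|a_{pj}|$.

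\begin{theorem}\label{thm:sponsor}
Let $A$ be a network and let $D\subseteq P$ be such that the rows outside $D$ form a forest; $D=P$ always qualifies. For a pooling situation on $A$, let $c^+$ be the costs of the grand coalition when it receives $k_p-1$ additional free slots at each $p\in D$. Then there is a vector $\alpha$ with $\alpha(N)=c^+$ and $\alpha(S)\le c(S)$ for all $S\subseteq N$.
\end{theorem}

We use the following fact, here and in the appendix. For $a,b\in\R$ and $\omega$ uniform on $[0,1)$,
\begin{equation}\label{eq:round}
\fl{a+\omega}-\fl{b+\omega}\in\{\fl{a-b},\lceil a-b\rceil\}\qquad\text{and}\qquad\Ex\big[\fl{a+\omega}-\fl{b+\omega}\big]=a-b .
\end{equation}
For a vector $y$, we write $\fl{y+\omega}$ for the vector with coordinates $\fl{y_j+\omega}$.

\begin{proof}
By Theorem~\ref{thm:BS}, and because lowering a component preserves stability, it suffices to show that $c^+\le\sum_S\kappa_Sc(S)$ for each balanced map $\kappa$. Let all coalitions follow optimal policies along one common sequence of events, with states $x_t^S$ and decisions $u^S_t$. Put $x_t=\sum_S\kappa_Sx^S_t$ and $u_t=\sum_S\kappa_Su_t^S$, so that $x_t=x_{t-1}+Au_t$. The coalitions that have a given event type or slot have total weight one. So $u_t$ lies in the convex hull of the current menu and $x_t\in Q$. By convexity of $d_e$ and by \eqref{eq:H}, this fractional plan costs at most the $\kappa$-weighted sum of the coalitions' costs in every epoch. We round it without changing its expected costs.

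Apply Lemma~\ref{lem:B} to the rows outside $D$. Choose $y_0$ such that $By_0$ agrees with $x_0$ on those rows, and put $y_t=y_{t-1}+u_t$. Draw $\omega$ once, and execute $\hat u_t=\fl{y_t+\omega}-\fl{y_{t-1}+\omega}$ at epoch $t$. By \eqref{eq:round}, $\hat u_t$ belongs to the menu and its expected costs equal the costs of $u_t$. Outside $D$, we keep the stock levels $B\fl{y_t+\omega}$. By \eqref{eq:round}, they are feasible and have the same expected storage costs as in the fractional plan.

For $p\in D$, let $\xi_{tj}$ be the fractional part of $y_{tj}+\omega$ if $a_{pj}<0$, and one minus that fractional part otherwise. Given the events, each $\xi_{tj}$ is uniform on $(0,1)$. The quantity $x_{tp}+\sum_j|a_{pj}|\xi_{tj}$ differs from $\sum_ja_{pj}\fl{y_{tj}+\omega}$ by an amount that does not depend on $t$. Hence
\[
X_{tp}=\Big\lfloor x_{tp}+\sum_j|a_{pj}|\,\xi_{tj}\Big\rfloor
\]
changes by exactly $(A\hat u_t)_p$ at epoch $t$, and we take it as the stock level at $p$. Fix a $j$ with $a_{pj}\neq0$, and store $\fl{x_{tp}+\xi_{tj}}$ parts in the players' slots. This is feasible and has the same expected costs as storing $x_{tp}$. The number of remaining parts lies between $0$ and $k_p-1$, so they fit in the additional slots.
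\end{proof}

For a depot with $n$ bases, for instance, $n$ extra slots at the depot suffice. The number $k_p-1$ cannot be lowered in general. Take $A=(k)$ with $k\ge2$, and the test game with $k+1$ players who own one free slot each and two players with the soft tests $\test{A_1}$ and $\test{-A_1}$. Give weight $1/(k+1)$ to each coalition of the first tester with $k$ slot owners, weight $1/(k(k+1))$ to each such coalition of the second tester, and weight $1-1/k$ to the second tester alone. This balanced map has costs $1-1/k$. With only $k-2$ extra slots, the grand coalition has $2k-1$ slots and still has costs $1$. Lemma~\ref{lem:limit} carries this gap over to pooling games.

\section{Concluding remarks}\label{sec:concl}

Optimal control makes pooling stable in forests of any size, and in our model it offers no such guarantee in any other network. In a forest, partners can be charged for their events and credited for their slots at internal prices. Elsewhere, a bounded subsidy in kind is enough.

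Three limitations remain. First, the converse concerns the full class of situations of Section~\ref{sec:model}, and its examples use widely separated rates. Example~\ref{ex:empty} shows that empty cores also occur with only repairs, failures and holding costs, but we have not determined which kit networks are stable in that narrower class. Second, as in \citet{SSJ}, repair capacities add up and event rates do not depend on the state, so parallel repair servers and small fleets are not covered. Third, our algorithm is polynomial for a fixed network only, since the MDP itself grows exponentially with the number of stock points.

\section{Appendix}

\proofof{lem:B}
For each row with fewer than two non-zero entries, append unit columns until it has two. The associated graph still has no cycle, and each row is now an edge. Choose a root in each component. Working outward from the roots, choose the sign of each column such that the edge to its parent has one $1$ and one $-1$. Given $x\in\mathbb Z^P$, put $y=0$ at the roots and solve $By=x$ outward in the same way. The solution is integer.\hfill$\square$

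\proofof{lem:closure}
Let $\omega$ be uniform on $[0,1)$. By Lemma~\ref{lem:B}, each point of $Q$ has the form $By$. By \eqref{eq:round}, $B\fl{y+\omega}$ then lies in $Z$ and has mean $By$. As $\omega$ runs through $[0,1)$, each coordinate of $\fl{y+\omega}$ increases at most once, by one. So all values of $B\fl{y+\omega}$ are generators of one cell. It follows that the cells cover $Q$, and that each $f\in\cV$ satisfies
\begin{equation}\label{eq:interp}
f(By)=\Ex f(B\fl{y+\omega})\qquad\text{whenever }By\in Q .
\end{equation}
In particular, $f$ is the lower convex envelope of its values on $Z$. So $f$ is polyhedral and convex, and hence so is $T_ef$.

Conversely, a convex function that satisfies \eqref{eq:interp} belongs to $\cV$. To see this, consider the cell given by $z=By^0$, with $y^0$ integer, and the ordering $j_1,\dots,j_m$. Let $y^k$ arise from $y^0$ by increasing coordinates $j_1,\dots,j_k$ by one. Take a convex combination $y=\sum_k\beta_ky^k$, with $\beta_k=0$ if $By^k\notin Z$. Then $\fl{y+\omega}=y^k$ with probability $\beta_k$, so $f(\sum_k\beta_kBy^k)=\sum_k\beta_kf(By^k)$. Thus $f$ is affine on the cell.

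The function $H$ is separable and linear between integers in each coordinate. By \eqref{eq:round}, it satisfies \eqref{eq:interp}, so $H\in\cV$.

Now let $f\in\cV$ and $x=By\in Q$. As $u=0$ is feasible in \eqref{eq:T}, there is an optimal $u$. Put $\hat x=B\fl{y+\omega}$ and $\hat u=\fl{y+u+\omega}-\fl{y+\omega}$. By \eqref{eq:round}, $\hat u\in U_e$ and $\Ex d_e(\hat u)=d_e(u)$. Moreover, $\hat x+A\hat u=B\fl{y+u+\omega}\in Z$. Applying \eqref{eq:interp} at $y+u$, then \eqref{eq:T}, and then Jensen's inequality, we get
\[
T_ef(x)=\Ex\big[d_e(\hat u)+f(\hat x+A\hat u)\big]\ge\Ex\,T_ef(\hat x)\ge T_ef(x).
\]
So equality holds throughout, and $T_ef$ satisfies \eqref{eq:interp}. If $x\in Z$, choose $y$ integer. Then $\hat x=x$, and the integer vector $\hat u$ is optimal with probability one.\hfill$\square$

\proofof{lem:V}
Consider the linear program whose variables are numbers $g$, $V(z)$ and $M_e(z)$ for $z\in Z$ and $e\in E$, and an affine function $\ell_\sigma$ for each cell $\sigma$. It maximizes $g$ subject to
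\begin{align}
&\ell_\sigma(z)\le V(z)&&\text{for all }\sigma\text{ and }z,\text{ with equality at the generators of }\sigma,\label{eq:LP1}\\
&M_e(z)\le d_e(u)+V(z+Au)&&\text{for all }e,\ z\text{ and }u\in U_e\text{ with }z+Au\in Z,\notag\\
&g+\gamma V(z)\le H(z)+\textstyle\sum_e\lambda_eM_e(z)&&\text{for all }z.\notag
\end{align}
If \eqref{eq:LP1} holds, then $\max_\sigma\ell_\sigma$ extends $V$ to a convex function on $Q$. This function equals $\ell_\sigma$ at the generators of $\sigma$, and hence on all of $\sigma$, so it belongs to $\cV$. Conversely, a member of $\cV$ satisfies \eqref{eq:LP1} if $\ell_\sigma$ supports it at a relative interior point of $\sigma$. By Lemma~\ref{lem:closure}, the feasible pairs $(g,V)$ are therefore those with $V\in\cV$ and
\begin{equation}\label{eq:subsol}
g+\gamma V\le H+\sum_e\lambda_eT_eV
\end{equation}
on $Z$. Both sides are affine on each cell, so \eqref{eq:subsol} then holds on $Q$. It remains to show that the optimal value is $c(N)$.

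If $(g,V)$ is feasible, then induction with \eqref{eq:VI} gives $V_t\ge V-\max V+tg/\gamma$ on $Z$. So $g\le c(N)$ by Theorem~\ref{thm:mdp}.

By Lemma~\ref{lem:closure}, the recursion $V_0=0$, $\gamma V_{t+1}=H+\sum_e\lambda_eT_eV_t$ on $Q$ defines members of $\cV$ that agree with \eqref{eq:VI} on $Z$. Let $\bar V=\frac1t\sum_{k=0}^{t-1}V_k\in\cV$. The minimum of an average is at least the average of the minima, so on $Z$ we have
\[
H+\sum_e\lambda_eT_e\bar V\ \ge\ \frac\gamma t\sum_{k=0}^{t-1}V_{k+1}\ \ge\ \gamma\bar V+\frac\gamma t\min_{z\in Z}V_t(z).
\]
Hence $g=\gamma\min_zV_t(z)/t$ is feasible, and it tends to $c(N)$ by Theorem~\ref{thm:mdp}. A feasible and bounded linear program attains its optimum.\hfill$\square$

\proofof{lem:stable}
Let $e_1,e_2,\dots$ be the independent event types drawn at the epochs. Draw $\sigma_0$ from $q$, and draw $\sigma_t$ from $w_{\sigma_{t-1}e_t}$, using randomness that is independent of the events. Each $\sigma_t$ has distribution $q$ and is independent of $e_{t+1}$. Write $\pi_t=\pi_{\sigma_{t-1}e_t}$ and $r_t=r_{\sigma_{t-1}e_t}$.

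Let $S$ follow an optimal deterministic policy, with decisions $u_t$ and states $x_t=x_{t-1}+Au_t$, where $u_t=0$ if $e_t\notin E_S$. Given $\sigma_0,\dots,\sigma_{t-1}$ and $e_1,\dots,e_t$, the state $x_t$ is determined and $\pi_{t+1}$ has mean $\pi_t+r_t/\gamma$. Hence
\begin{equation}\label{eq:drift}
\Ex[r_t\cdot x_t]/\gamma=\Ex[(\pi_{t+1}-\pi_t)\cdot x_t].
\end{equation}
By \eqref{eq:H}, we have
\begin{equation}\label{eq:psi}
\min_{x\in Q^S}\{H^S(x)-r\cdot x\}=\sum_{s\in L_S}\psi_s(r)\qquad\text{for all }r\in\R^P.
\end{equation}
Let $I_t$ be the indicator of $e_t\in E_S$. The definition of $\varphi_e$ and \eqref{eq:psi} give
\[
I_td_{e_t}(u_t)+\frac{H^S(x_t)}\gamma\ \ge\ I_t\varphi_{e_t}(\pi_t)+\frac1\gamma\sum_{s\in L_S}\psi_s(r_t)+\pi_t\cdot(x_t-x_{t-1})+\frac{r_t\cdot x_t}\gamma .
\]
By \eqref{eq:alpha} and \eqref{eq:drift}, the right-hand side has expectation
\[
\alpha(S)/\gamma+\Ex[\pi_{t+1}\cdot x_t]-\Ex[\pi_t\cdot x_{t-1}].
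\]
The last two terms are bounded and telescope. Averaging over $t$ gives $c(S)\ge\alpha(S)$.\hfill$\square$

\proofof{lem:eff}
Take $V$ from Lemma~\ref{lem:V}. For $\sigma\in\Sigma$ and $e\in E$, let $-\pi_{\sigma e}$ be a subgradient of $T_eV$, as a function on $\R^P$, at the average of the generators of $\sigma$. Such a subgradient is found by solving the dual of \eqref{eq:T}, written as a linear program. Put
\begin{equation}\label{eq:b}
b_{\sigma e}=\min_{x\in\R^P}\{T_eV(x)+\pi_{\sigma e}\cdot x\}=\varphi_e(\pi_{\sigma e})+\min_{x\in Q}\{V(x)+\pi_{\sigma e}\cdot x\}.
\end{equation}
For the second equality, take $x+Au$ as a new variable in \eqref{eq:T}, and note that the minimum that defines $\varphi_e$ does not change if it is taken over $\conv U_e$.

The affine function $b_{\sigma e}-\pi_{\sigma e}\cdot x$ lies below $T_eV$ and touches it at a relative interior point of $\sigma$. As $T_eV$ is affine on $\sigma$, the two agree on $\sigma$. With $b_\sigma=\sum_e\lambda_e^*b_{\sigma e}$, and because $\Sigma$ covers $Q$, we obtain
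\[
\sum_e\lambda_e^*T_eV(x)=\max_{\tau\in\Sigma}\{b_\tau-\bar\pi_\tau\cdot x\}\qquad\text{for all }x\in Q .
\]
Together with Lemma~\ref{lem:V} and \eqref{eq:b}, this gives
\[
b_{\sigma e}\le\varphi_e(\pi_{\sigma e})+\min_{x\in Q}\max_{w}\Big\{\frac{H(x)-c(N)}\gamma+\sum_\tau w(\tau)(b_\tau-\bar\pi_\tau\cdot x)+\pi_{\sigma e}\cdot x\Big\},
\]
where $w$ ranges over the distributions on $\Sigma$. The expression in braces is continuous, convex in $x$ and linear in $w$, and both domains are compact and convex. By the minimax theorem, we may interchange the minimum and the maximum. Let $w_{\sigma e}$ be a maximizer of the interchanged problem, which is a linear program by \eqref{eq:psi}. The definition of $r_{\sigma e}$ and \eqref{eq:psi} yield
\[
b_{\sigma e}\le\varphi_e(\pi_{\sigma e})+\sum_\tau w_{\sigma e}(\tau)b_\tau+\frac1\gamma\Big(\sum_{s\in L}\psi_s(r_{\sigma e})-c(N)\Big).
\]
Let $q$ be a stationary distribution for the transition probabilities $\sum_e\lambda^*_ew_{\sigma e}(\tau)$. Multiply the last inequality by $q(\sigma)\lambda_e$ and sum over $\sigma$ and $e$. The term $\gamma\sum_\sigma q(\sigma)b_\sigma$ appears on both sides, and what remains is $0\le\alpha(N)-c(N)$.\hfill$\square$

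\proofof{lem:limit}
Let $0<\varepsilon\le1$, and let $R$ be the number of players plus the number of tests. The players keep their slots. Each player gets a \emph{reset} event type with rate $1$, menu $\{-2,\dots,2\}^J$ and no costs. Each test becomes an event type of its owner. Its menu allows each listed operation at most once, in the listed direction, and its only cost is a penalty if the mandatory operation is not executed. A soft test has rate $\varepsilon$ and penalty $1/\varepsilon$. A hard test has rate $\varepsilon^3$ and penalty $(R+1)/\varepsilon^4$. This is a pooling situation whose total event rate is at most $R$. Fix $S\ne\emptyset$.

\emph{Lower bound.} Take an optimal stationary policy and a stationary distribution $\rho$ as in Theorem~\ref{thm:mdp}. Let $F=Z^S\setminus K^S$. In a state of $F$, some hard test is penalized whenever it occurs, so costs accrue at rate at least $(R+1)/\varepsilon$. In a state $x\in K^S$, each of the $n^S(x)$ failed soft tests is either penalized, which adds $1$ to the cost rate, or causes transitions into $F$ at rate $\varepsilon$. The stationary flow into $F$ equals the flow out of $F$, which is at most $R\rho(F)$. Therefore
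\[
c_\varepsilon(S)\ge\sum_{x\in K^S}\rho(x)\big(H^S(x)+n^S(x)\big)-\frac{R\rho(F)}\varepsilon+\frac{(R+1)\rho(F)}\varepsilon\ge\min\{v(S),1/\varepsilon\}.
\]

\emph{Upper bound.} Suppose that $v(S)<\infty$ is attained at $x^*$. We use a policy with three modes that starts in mode $0$, in which the state is $x^*$. If a soft test that $x^*$ passes within $K^S$ occurs in mode $0$, we make a move into $K^S$ and enter mode $1$. If a hard test occurs in mode $0$ or $1$, we make a feasible move and enter mode $2$. Such a move exists because the state is in $K^S$. At a reset, we undo the at most two moves made since leaving mode $0$, and return to mode $0$. In all other cases, we choose $u=0$.

Modes $1$ and $2$ are entered at rates at most $R\varepsilon$ and $R\varepsilon^3$, and are left at rate at least $1$. So they take up fractions of time of at most $R\varepsilon$ and $R\varepsilon^3$. The cost rate is $v(S)$ in mode $0$, $O(1)$ in mode $1$, and $O(1/\varepsilon)$ in mode $2$. Hence $c_\varepsilon(S)\le v(S)+O(\varepsilon)$.\hfill$\square$

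\proofof{lem:sub}
Permutations and negated columns only change notation, and deleted columns are simply not used. Negating row $p$ corresponds to replacing $x_p$ by $C_p^S-x_p$ and interchanging $h_s^0$ and $h^1_s$ for the slots at $p$.

It remains to restore a deleted row $p$. Give each player $4k_p$ free slots at $p$, where $k_p=\sum_j|a_{pj}|$. Dropping coordinate $p$ maps the new set $K^S$ into the old one, and preserves storage costs and passed soft tests. So $v(S)$ does not decrease. Conversely, extend an old optimal state by $x_p=2k_p$. A move changes $x_p$ by at most $k_p$, so two successive moves keep it in $[0,4k_p]$. The extended state therefore lies in the new set $K^S$ and passes the same soft tests. So $v(S)$ does not increase.\hfill$\square$

\proofof{lem:list}
An entry outside $\{-1,0,1\}$ gives type (I), so assume that there is none. Say that two columns \emph{share} a row if both are non-zero in it.

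Suppose that two columns share at least two rows. If they agree in one shared row and disagree in another, we obtain type (II) with $\ell=2$. Otherwise, after possibly negating one of them, they agree in all shared rows. They are not equal, so there is a row in which exactly one of them is non-zero. This gives type (IV).

Now suppose that any two columns share at most one row, and that some row is non-zero in three columns. No two columns are equal or opposite, so at most one of the three vanishes outside that row. Two of them thus have a further non-zero row each, and in such a row the other two columns vanish. This gives type (V).

In the remaining case, conditions (a) and (b) of a forest hold and the graph has no parallel edges. So it has a cycle of length $\ell\ge3$. Keep the rows and columns of this cycle, and choose signs along it such that the first $\ell-1$ rows are $u_r-u_{r+1}$. Up to sign, the last row is $u_\ell+u_1$ or $u_\ell-u_1$. This gives type (II) or (III).\hfill$\square$

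\proofof{lem:gadgets}
In each case, $A_1,A_2,\dots$ denote the columns of the matrix at hand, and there are no slots or tests other than those mentioned.

\medskip\noindent\emph{Types (I) and (II).} For type (II), put $k=2$. Players $1$, $2$ and $3$ have $k-1$, $k-1$ and $1$ free slots at the last stock point. Player $4$ has the soft test in which $A_1$ is mandatory and all other columns are optional. Player $5$ has the same soft test with all columns reversed. For type (II), the first $\ell-1$ stock points have no slots, so a feasible move must use all optional columns. For both types, the two tests thus require that the last stock level can rise by $k$ and fall by $k$, respectively.

With $k$ slots either test can be passed, but with $2k-1$ slots no state passes both. So $v(N)=1$, whereas the double cover $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,5\}$, $\{5\}$ has total costs $1$.

\medskip\noindent\emph{Type (III).} Players $1$, $2$ and $3$ have one free slot at stock points $1$, $2$ and $\ell$, respectively. Players $4$, $5$ and $6$ have the soft tests $\test{A_1}$, $\test{A_2}$ and $\test{A_3;A_4,\dots,A_\ell}$. Stock points $3,\dots,\ell-1$ have no slots, so the last test must use all its optional columns. In the coordinates $(x_1,x_2,x_\ell)$, the three moves are $(1,0,-1)$, $(-1,1,0)$ and $(0,-1,1)$.

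Any two of these have opposite signs in some coordinate, so a state passes at most one test and $v(N)=2$. The double cover $\{1,3,4\}$, $\{1,2,5\}$, $\{2,3,6\}$, $\{4\}$, $\{5\}$, $\{6\}$ has total costs $3$.

\medskip\noindent\emph{Type (IV).} We write states as words $x_1x_2x_3$, and note that $A_1-A_2=(0,0,1)$.
\begin{itemize}
\item Player $1$ has one slot at stock point $1$ and one at stock point $3$, both with $(h^0,h^1)=(0,1)$. She has the hard test $\test{-A_2;A_1}$ and the soft test $\test{A_1;-A_2}$.
\item Player $2$ has one slot at stock point $2$ with $(h^0,h^1)=(1,0)$, and the soft test $\test{A_2;-A_1}$.
\item Player $3$ has one free slot at stock point $3$.
\end{itemize}
Coalition $\{1,2\}$ chooses $000$, with storage costs $1$. This state passes the hard test by moving to $001$. The soft tests lead to $111$ and $110$, which pass the hard test by the move $-A_2$. So $v(\{1,2\})\le1$. Coalition $\{1,3\}$ chooses $000$, and its soft test leads to $001$. Both states pass the hard test by the move $(0,0,1)$, so $v(\{1,3\})=0$. Coalition $\{2,3\}$ chooses $011$, and its soft test leads to $010$, so $v(\{2,3\})=0$. This double cover has total costs at most $1$.

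All costs are integers, so it suffices to show that $v(N)\neq0$. We have $Z=\{0,1\}^2\times\{0,1,2\}$, and the states without storage costs are $010$ and $011$. In $010$, neither move of player $2$'s test is feasible. In $011$, the only feasible move of player $1$'s soft test leads to $012$, which fails the hard test. Hence $v(N)\ge1$.

\medskip\noindent\emph{Type (V).} Again $A_1-A_2=(0,0,1)$. Moreover, $A_2-A_3=(0,-1,0)$ and $A_3-A_1=(0,1,-1)$.
\begin{itemize}
\item Player $1$ has the same two slots as for type (IV). She has the hard tests $\test{-A_2;A_1}$ and $\test{A_2;-A_3}$, and the soft test $\test{A_1;-A_2}$.
\item Players $2$ and $3$ have one free slot at stock points $2$ and $3$, respectively.
\item Player $4$ has the soft test $\test{-A_1;A_3}$.
\end{itemize}
Coalition $\{1,2\}$ chooses $010$, which passes the hard tests by moving to $011$ and $110$. Its soft test leads to $111$, which passes the hard tests by moving to $011$ and $101$. Coalition $\{1,3\}$ chooses $000$, and its soft test leads to $001$. Both states pass the hard tests by the moves $(0,0,1)$ and $(1,0,0)$. Coalition $\{2,3,4\}$ chooses $001$, and its soft test leads to $010$. These three coalitions have costs $0$. Together with $\{4\}$, they form a double cover with total costs $1$.

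For the grand coalition, again $Z=\{0,1\}^2\times\{0,1,2\}$. A state without storage costs has $x_1=0$ and $x_3\le1$. Among these states, only $001$ allows a move of player $4$'s test. From $001$, player $1$'s soft test leads to $002$, which fails the first hard test, or to $102$, which fails the second. Hence $v(N)\ge1$.\hfill$\square$

\end{document}
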